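# Backbone Clusterings of $K_r$-Minor-Free Graphs Have Optimal Quality $\Theta(2^{\log^* r})$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A backbone clustering is a random partition of a weighted graph in which every cluster lies within distance $D$ of a small set of nodes. It has quality $\alpha$ if an edge of length $\ell$ is cut with probability at most $\alpha\ell/D$. Dou, Götte, Hillebrandt, Scheideler, and Werthmann use such clusterings, with $\alpha\in O(\log k+\log\log n)$, to decompose universally $k$-path separable graphs. We determine the best possible quality when distances are measured in the whole graph.

Every $K_r$-minor-free graph has a backbone clustering of quality $O(2^{\log^* r})$ with $O(r^3)$ backbone nodes per cluster. This quality is optimal up to a constant factor, even for graphs of treewidth less than $r$, and even if the backbone size may be any function of $r$. In contrast, the optimal quality with one node per backbone is known to be $\Theta(\log r)$.

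For universally $k$-path separable graphs with polynomially bounded integer lengths, we obtain quality $O(2^{\log^* n})$ with backbones of size $\tilde O(k)$ in $\tilde O(k)$ PRAM depth, w.h.p. As an application of the main theorem, we improve the loss from $O(\log r)$ to $O(\sqrt{\log r})$ for partitioning $K_r$-minor-free graphs mapped into Euclidean space. The same improvement follows for the higher-order Cheeger inequality that finds $h$ sets using the $2h$-th eigenvalue.

## 1 Introduction

We study how rarely a random partition can cut edges if each cluster may have several centers. Throughout, $G=(V,E,\ell)$ is an undirected graph with $n$ nodes and positive edge lengths. An edge is *cut* if its endpoints lie in different clusters. A *low-diameter decomposition* (LDD) of quality $\alpha$ is a random partition into clusters of diameter at most $D$ that cuts each edge $e$ with probability at most $\alpha\ell_e/D$. The diameter is *strong* if it is measured inside the cluster, and *weak* if it is measured in $G$. Our subject is the following relaxation.

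**Definition (Backbone Clustering).** An *$(\alpha,\kappa)$-backbone clustering of radius $D$* is a random partition of $V$ such that:

1. Every cluster $K$ has a *backbone* $B(K)\subseteq V$ of at most $\kappa$ nodes with $d_G(v,B(K))\le D$ for all $v\in K$.
2. Every edge $e$ is cut with probability at most $\alpha\ell_e/D$.

The notion is taken from Dou et al. [DGH+24], whose backbones consist of a few paths of length $\beta D$. Such a path can be replaced by $O(\beta+1)$ of its nodes if we double the radius, so this difference affects $\alpha$ only by a constant factor. We always measure the distance to the backbone in $G$. In particular, we make no claims about strong diameter.

The LDD algorithm of [DGH+24] treats *universally $k$-path separable* graphs, which can be halved recursively by removing $k$ shortest paths under every length function. These graphs exclude $K_{4k+1}$ as a minor [DG10], and they include all graphs of treewidth less than $k$. The algorithm first computes a backbone clustering and then refines each cluster. Each of the two phases costs $O(\log k+\log\log n)$. This suggests the following question.

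> *Is the logarithmic loss needed to find the backbone clusters, or only to split them afterwards? Could the first phase even have constant quality, independent of the excluded minor?*

We show that the logarithm belongs to the second phase alone. The first phase is much cheaper, but its cost is not constant.

### 1.1 Applications of Backbone Clusterings

A backbone cluster behaves like a set of $\kappa$ points at scale $D$. Thus, one can apply a partitioning method for $\kappa$ points inside each cluster and pay an *additive* $\alpha$ in the quality. For general metrics, such a method costs $O(\log\kappa)$ [CKR04]. For Euclidean points, which arise in spectral algorithms, it costs only $O(\sqrt{\log\kappa})$. To benefit from this, one needs $\alpha$ to be well below $\log r$.

### 1.2 Related Work

Klein, Plotkin, and Rao [KPR93] gave weak LDDs of quality $O(r^3)$ for $K_r$-minor-free graphs. Abraham et al. [AGG+19] reached $O(r)$, and Filtser [Fil19] obtained $O(r)$ with strong diameter. Both works first cluster around a few shortest paths. Building on a result for bounded treewidth [FFI+24], Conroy and Filtser [CF25] proved the optimal weak bound $O(\log r)$. We know of no earlier $o(\log r)$ bound for any backbone size independent of $n$. We also know of no lower bound that grows with $r$ and holds for every backbone size.

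Our main tool comes from differential privacy. The *interior point problem* asks for a number between the minimum and the maximum of a data set. Beimel, Nissim, and Stemmer [BNS13] introduced a recursion on interval lengths for problems of this kind, and Bun et al. [BNSV15] proved lower bounds by hiding a random string. Cohen et al. [CLN+23] proved the bound $\tilde\Theta(2^{\log^* N})$ for private quasi-concave optimization, by studying data sets whose cumulative counts are close. Lemmas 6 and 9 below are total-variation counterparts of these results, and their proofs follow the ideas of these papers. What we add is the connection to graph decompositions, in both directions.

We also use the cop decomposition [And86, AGG+19] and the layering argument behind fractional treedepth fragility [DS20]. Our lower-bound graph is a tree-indexed version of Kalton's interlaced graphs [Kal07].

### 1.3 Our Contribution & Structure of This Paper

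Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t)=2^{\mathrm{tow}(t-1)}$. Then $\log^*x$ is the least $t$ with $x\le\mathrm{tow}(t)$. Running times assume exact arithmetic and sampling of reals.

**Theorem 1 (Upper Bound).** *Let $r\ge3$ and $D>0$. Every weighted $K_r$-minor-free graph has an $(O(2^{\log^* r}),\,2r^3)$-backbone clustering of radius $D$. It can be sampled in polynomial time.*

Refining the clusters with [CKR04] gives a weak LDD of quality $O(\log r)$. So Theorem 1 strengthens the edge-cutting bound of [CF25], which our proof does not use. We do not recover their padding guarantee for balls.

**Theorem 2 (Lower Bound).** *Let $r$ and $\kappa$ be positive integers with $\log^* r\ge7$. There are a radius $D$ and a unit-length graph with treewidth at most $r-2$ and at most $r(8\kappa)^r$ nodes, in which every $(\alpha,\kappa)$-backbone clustering of radius $D$ has $\alpha\ge2^{\log^* r-9}$.*

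This graph is $K_r$-minor-free and universally $(r-1)$-path separable. Hence the optimal quality is $\Theta(2^{\log^* r})$ for $K_r$-minor-free graphs and $\Theta(2^{\log^* k})$ for universally $k$-path separable graphs. For fixed $r$, the size of the graph is polynomial in $\kappa$. The lower bound therefore also covers backbones of size $\mathrm{polylog}(n)$.

Next, our technique combines with the weak separators of [DGH+24].

**Theorem 3 (Parallel Construction).** *Let $G$ be universally $k$-path separable with polynomially bounded integer lengths. Given $k$ and $D$, one can compute a random partition that cuts each edge $e$ with probability $O(2^{\log^* n})\cdot\ell_e/D$. W.h.p., every cluster lies within distance $D$ of $O(k\log^6n)$ nodes, and the PRAM depth is $\tilde O(k)$.*

Finally, we give two applications.

**Theorem 4 (Euclidean Decompositions).** *Let $G$ be $K_r$-minor-free with $r\ge3$, let $f:V\to\mathbb R^d$ be any map, and let $D>0$. There is a random partition of $V$ such that $f(K)$ has Euclidean diameter at most $D$ for every cluster $K$, and every edge $uv$ is cut with probability $O(\sqrt{\log r})\cdot\|f(u)-f(v)\|/D$.*

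For edge weights $w$, let $w(S)$ be the sum of the weighted degrees in $S$. The *conductance* of $S$ is the weight of the edges leaving $S$, divided by $w(S)$.

**Corollary 5 (Higher-Order Cheeger Inequality).** *Let $r\ge3$, and let $G$ be a $K_r$-minor-free graph with positive edge weights and no isolated nodes. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of its normalized Laplacian. For every $h\le n/2$, there are $h$ disjoint nonempty sets of conductance $O(\sqrt{\lambda_{2h}\log r})$.*

Lee, Oveis Gharan, and Trevisan [LOT14] proved the bound $O(r^2\sqrt{\lambda_{2h}})$. Using [CF25] gives a factor of $O(\log r)$ in both applications, which we improve quadratically.

Section 2 presents the main tool. Section 3 describes the algorithms, and Section 4 describes the lower bound. The full proofs are in Appendices A–E.

## 2 Stable Levels from Interior Points

Recursive decompositions give each node a *rank* in $[N]=\{1,\dots,N\}$, namely the level at which it is removed. Let $V_{\le j}$ and $V_{\ge j}$ be the sets of nodes of rank at most and at least $j$. The usual approach carves a random ball around the nodes of each level in turn. An edge is then threatened up to $N$ times, and exponential radii give quality $O(\log N)$.

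However, a node $v$ need not join the first level that reaches it. Any level $j\le\mathrm{rank}(v)$ will do, provided that $v$ is close to $V_{\le j}$. These levels form an interval, and we only need neighbors to choose the same point from their intervals.

For a probability distribution $\mu$ on $[N]$, let $F_\mu(j)=\mu([1,j])$, and let
$$\|\mu-\nu\|_K=\max_j|F_\mu(j)-F_\nu(j)|.$$
Call $j$ *interior* to $\mu$ if $\min\operatorname{supp}\mu\le j\le\max\operatorname{supp}\mu$. Equivalently, $F_\mu(j)>0$ and $F_\mu(j-1)<1$. We write $\mathrm{TV}$ for total variation distance.

**Lemma 6 (Stable Interior Points).** *To each distribution $\mu$ on $[N]$ one can assign, in time $\mathrm{poly}(N)$, a distribution $A_N(\mu)$ on the interior points of $\mu$ such that*
$$\mathrm{TV}(A_N(\mu),A_N(\nu))\le O(2^{\log^*N})\cdot\|\mu-\nu\|_K\quad\text{for all }\mu,\nu.$$

The idea is to first find an interval length at which $\mu$ is partly, but not fully, concentrated. This is an interior point problem on about $\log N$ values, with twice the sensitivity. Lemma 6 gives the following statement for graphs.

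**Lemma 7 (Level Selection).** *Let $H$ be a weighted graph with ranks in $[N]$, and let $\Delta>0$. There is a random map $J:V\to[N]$ such that:*

- *(a) $J(v)\le\mathrm{rank}(v)$ for all $v$.*
- *(b) $d_H(v,V_{\le J(v)})<\Delta$ for all $v$.*
- *(c) $\Pr[J(u)\ne J(v)]\le O(2^{\log^*N})\cdot\ell_{uv}/\Delta$ for every edge $uv$ of $H$.*

*Each $J(v)$ can be computed in time $\mathrm{poly}(N)$ from $N$ shared random numbers and values $d_1(v),\dots,d_N(v)$. Here $d_j$ may be any function that vanishes on $V_{\le j}$, is at least $\min\{\Delta,d_H(\cdot,V_{\le j})\}$, and changes by at most $2\ell_e$ along each edge $e$ of $H$.*

Given $J$, we define the *level clusters*. For each $j$ and each component $Z$ of $H[V_{\ge j}]$, the set $\{v\in Z:J(v)=j\}$ is a level cluster if it is nonempty. By (a), the level clusters partition $V$, and they cut an edge $uv$ of $H$ only if $J(u)\ne J(v)$.

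Both lemmas are proved in Appendix A.

## 3 Backbone Clusterings from Stable Levels

### 3.1 The Algorithm for $K_r$-Minor-Free Graphs

Since Lemma 7 depends so mildly on $N$, we can afford exponentially many ranks. We must ensure, however, that each level cluster stays close to only polynomially many nodes.

Call a graph with a linear order on its nodes *ordered chordal* if the earlier neighbors of every node form a clique. Induced subgraphs inherit this property. A path is *increasing* if it follows the order.

**Lemma 8 (Depth Reduction, cf. [DS20]).** *Let $Q$ be ordered chordal with cliques of size at most $\omega$, and let $q\ge2$ be an integer. One can efficiently sample a set $R$, containing each node with probability at most $(\omega-1)/q$, such that every increasing path in $Q-R$ has at most $q^{\omega-1}$ nodes.*

Set $\Delta=D/3$. The algorithm has five steps.

**(Step 1) Create Cells.** Partition $G$ into *cells* of strong diameter at most $\Delta$, cutting each edge $e$ with probability $O(r)\cdot\ell_e/\Delta$. Such a partition can be sampled efficiently in every $K_r$-minor-free graph [Fil19].

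**(Step 2) Merge Cells into Parts.** While some nodes belong to no part, take a component $U$ of the graph that they induce. Let $\Pi$ be the set of existing parts that have a neighbor in $U$. Pick a root $x\in U$. For each $Y\in\Pi$, take a shortest path in $G[U]$ from $x$ to some node with a neighbor in $Y$. If $\Pi$ is empty, take the one-node path $x$. The cells that meet these paths form a new *part* $X$. We record $U_X=U$, $\Pi_X=\Pi$, and $x_X=x$.

**(Step 3) Assign Ranks.** Contract each part, and order the resulting graph $Q$ by creation time. We will see that $Q$ is ordered chordal. Apply Lemma 8 with $\omega=r-1$ and $q=r^2$. Delete every edge that joins a part in $R$ to a different part. This turns $G$ into $H$ and $Q$ into $Q'$. The rank of a part, and of its nodes, is the largest number of nodes on an increasing path of $Q'$ that ends in this part.

**(Step 4) Select Levels.** Apply Lemma 7 to $H$ and form the level clusters.

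**(Step 5) Shorten the Backbones.** Consider a level cluster inside a component $Z$ of $H[V_{\ge j}]$. Let $X$ be the earliest part in $Z$. For each $Y\in\Pi_X\cup\{X\}$, let $\varphi_Y(v)=d_{G[U_Y]}(x_Y,v)$, and draw $\theta_Y$ uniformly from $[0,r\Delta)$. Two nodes of the level cluster stay together if they have the same value
$$\left\lfloor\frac{\varphi_Y(\cdot)+\theta_Y}{r\Delta}\right\rfloor$$
for each such $Y$.

The poor quality of Step 1 does no harm, because Step 3 deletes an edge between two cells only with probability $O(1/r)$. The key to the backbone size is that each level cluster is close to only $r-1$ parts, although there may be $r^{2r-4}$ ranks. Appendix B contains the analysis.

### 3.2 The Parallel Algorithm

For Theorem 3, we take the ranks from the recursion of [DGH+24]. Let $\Delta=D/3$, $D'=\Delta\log^2n$, and $N=\lceil\log_{8/7}n\rceil+2$. In round $j=1,\dots,N$, do the following.

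1. Compute an LDD with strong diameter $D'/2$ and quality $O(\log n)$ on the unranked nodes. Call its clusters the *pieces* of round $j$, and delete all edges between different pieces.
2. In each piece, compute a weak $(D',\log^{-2}n)$-separator. Give its nodes rank $j$.

Any remaining nodes get rank $N$. Let $H$ be $G$ without the deleted edges. We output the level clusters of $H$. Appendix C contains the analysis.

## 4 Why Constant Quality is Impossible

We now reverse the reduction, and show that a backbone clustering of a suitable graph solves the interior point problem.

Call two multisets $x,x'$ of $m$ numbers *interlaced* if, for every $y$, their numbers of elements that are at most $y$ differ by at most one. The same then holds for the numbers of elements that are at least $y$. An integer-valued function $f$ on multisets *succeeds* on $(x,x')$ if $f(x)=f(x')$ and this value lies in both $[\min x,\max x]$ and $[\min x',\max x']$.

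Define $M_0=2$ and $M_t=2^{(t+2)(M_{t-1}+1)}$.

**Lemma 9 (Hard Pairs).** *For every $t\ge0$, there is a distribution on interlaced pairs of multisets of $2^t$ elements of $[M_t]$ on which every function succeeds with probability at most $1/2$.*

Let $t=\log^*r-6$, $m=2^t$, and $M=M_t$. Take a complete rooted tree $T$ with levels $1,\dots,M+1$, in which every inner node has $8\kappa$ children. For a leaf $z$ and a multiset $x$ of $m$ elements of $[M]$, let $v(z,x)$ be the multiset of the ancestors of $z$ at the levels in $x$.

The nodes of our graph are the distinct multisets $v(z,x)$. We join $v(z,x)$ and $v(z,x')$ by a unit-length edge whenever $x\ne x'$ are interlaced. The radius is $D=m-1$.

The backbone of a cluster lies on $\kappa$ root-to-leaf paths of $T$. Consider the cluster of $v(z,x)$, and the last level at which the path to $z$ still meets these paths. The small radius forces this level to be at least $\min x$. The large degree of $T$ makes it at most $\max x$ for most $z$. So it is usually an interior point of $x$, and for fixed $z$ it depends only on the cluster. Appendix D gives the details.

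## A Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** We use induction on $t=\log^*N$, and bound the stability constant by a number $L_t$. For $N=1$ we output $1$, so $L_0=0$.

Let $N\ge2$, $M=\lceil\log_2N\rceil$, and $\delta=\frac1{2(t+1)^2}$. Then $\log^*M=t-1$. We regard $\mu$ as a distribution on $[2^M]$. For $0\le s\le M$, split $[2^M]$ into consecutive intervals of length $2^s$, called *$s$-blocks*. Let $c_\mu(s)$ be the largest mass of an $s$-block. This function is nondecreasing, and $c_\mu(M)=1$.

*The construction.* Define a distribution $\hat\mu$ on $[M]$ by
$$F_{\hat\mu}(s)=\min\left\{1,\max\left\{0,\frac{c_\mu(s)-\delta}{1-2\delta}\right\}\right\}\qquad(1\le s\le M).$$
Draw $s$ from $A_M(\hat\mu)$. As $s$ is interior to $\hat\mu$, we have
$$c_\mu(s)>\delta,\qquad\text{and}\qquad s=1\ \text{ or }\ c_\mu(s-1)<1-\delta.\tag{1}$$
For each $(s-1)$-block $I$ and each endpoint $x$ of $I$, set
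$$w_\mu(I,x)=\max\Big\{0,\ \min\big\{\mu(I),\,\mu([1,x]),\,\mu([x,2^M])\big\}-\delta/4\Big\}.$$
Draw $(I,x)$ with probability proportional to its weight, and output $x$. A positive weight implies that $x$ is interior to $\mu$.

*The total weight is at least $\delta/4$.* By (1), some $(s-1)$-block $I$ has mass more than $\delta/2$. If $s=1$, then $I=\{x\}$, and all three masses in $w_\mu(I,x)$ exceed $\delta/2$. Otherwise $\mu(I)<1-\delta$, so more than $\delta/2$ of the mass lies on one side of $I$. For the endpoint $x$ on that side, all three masses again exceed $\delta/2$.

*Stability.* Let $\eta=\|\mu-\nu\|_K$. The masses of any interval under $\mu$ and $\nu$ differ by at most $2\eta$. Hence $\|\hat\mu-\hat\nu\|_K\le2\eta/(1-2\delta)$. We can therefore couple the two draws of $s$ so that they differ with probability at most $2L_{t-1}\eta/(1-2\delta)$.

Suppose that they agree. At most $4/\delta$ of the $(s-1)$-blocks have mass above $\delta/4$ under each distribution. So at most $16/\delta$ pairs have positive weight for $\mu$ or for $\nu$. Each weight changes by at most $2\eta$, which gives $\|w_\mu-w_\nu\|_1\le32\eta/\delta$. After normalization, the total variation distance is at most
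$$\frac{\|w_\mu-w_\nu\|_1}{\|w_\mu\|_1}\le\frac{128\eta}{\delta^2}.$$
We may thus take
$$L_t=\frac{2L_{t-1}}{1-(t+1)^{-2}}+512(t+1)^4.$$
Since $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$, we obtain
$$L_t/2^t\le1024\sum_{i\ge1}(i+1)^42^{-i}=O(1).$$
All the probabilities can be computed explicitly in time $\mathrm{poly}(N)$. ∎

**Proof of Lemma 7.** Suitable functions $d_j$ exist, for example $\min\{\Delta,d_H(\cdot,V_{\le j})\}$. Give each node $v$ the distribution $\mu_v$ on $[N]$ with
$$F_{\mu_v}(j)=\max_{i\le j}\ \max\{0,\,1-d_i(v)/\Delta\}.$$
This function is nondecreasing and equals $1$ at $j=\mathrm{rank}(v)$. So every interior point $j$ of $\mu_v$ is at most $\mathrm{rank}(v)$. It also satisfies $d_i(v)<\Delta$ for some $i\le j$, and hence $d_H(v,V_{\le j})<\Delta$. Thus (a) and (b) hold whenever $J(v)$ is drawn from $p_v=A_N(\mu_v)$.

For an edge $uv$ of $H$, we have $\|\mu_u-\mu_v\|_K\le2\ell_{uv}/\Delta$. By Lemma 6,
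$$\tau:=\mathrm{TV}(p_u,p_v)\le O(2^{\log^*N})\cdot\ell_{uv}/\Delta.$$
We couple all the choices by standard correlated sampling (cf. [KT02]). Draw independent exponential variables $E_1,\dots,E_N$ of rate $1$, and let $J(v)$ be the index that minimizes $E_j/p_v(j)$. Then $J(v)$ has distribution $p_v$. If $p_u(j),p_v(j)>0$, integrating over $E_j$ gives
$$\Pr[J(u)=J(v)=j]=\left(\sum_i\max\Big\{\frac{p_u(i)}{p_u(j)},\frac{p_v(i)}{p_v(j)}\Big\}\right)^{-1}\ge\frac{\min\{p_u(j),p_v(j)\}}{1+\tau}.$$
The sum over $j$ is at least $(1-\tau)/(1+\tau)\ge1-2\tau$. This proves (c). ∎

## B Full Analysis of Theorem 1

We repeatedly use the following fact.

**Observation 10.** *In a connected ordered chordal graph, every path with the fewest edges from the earliest node to another node is increasing.*

Indeed, its first step is increasing. If the path ever turned, some inner node would have two earlier neighbors on the path. These would be adjacent, giving a path with fewer edges.

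**Proof of Lemma 8.** We use induction on $\omega$. For $\omega=1$, take $R=\emptyset$. For $\omega\ge2$, treat each component separately, and split it into BFS layers from its earliest node. By Observation 10, every other node $Y$ has an earlier neighbor $P(Y)$ in the preceding layer. Every earlier neighbor of $Y$ equals $P(Y)$ or is adjacent to it. This has two consequences.

First, the layer index never decreases along an increasing path. Second, a clique inside a layer other than the first can be extended by $P(Y)$, where $Y$ is its latest node. So the cliques inside every layer have size at most $\omega-1$.

Choose a uniform residue modulo $q$, and put all layers with this residue into $R$. Also add the sets obtained by induction in each layer. A node is chosen with probability at most $1/q+(\omega-2)/q$. An increasing path in $Q-R$ passes in order through fewer than $q$ layers, and has at most $q^{\omega-2}$ nodes in each. ∎

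We now analyze the algorithm. Cells are connected, so each $U_X$ is a union of cells, and $X$ is a connected subset of $U_X$.

**Lemma 11 (Structure of the Parts).** *If $Y\in\Pi_X$, then $U_X\subseteq U_Y$. The graphs $Q$ and $Q'$ are ordered chordal with cliques of size at most $r-1$, and $|\Pi_X|\le r-2$.*

*Proof.* The set $U_X$ is connected, has a neighbor in $Y$, and avoids all parts created before $Y$. Hence $U_X\subseteq U_Y$.

By construction, the earlier neighbors of $X$ in $Q$ are exactly $\Pi_X$. Let $Y',Y\in\Pi_X$, with $Y'$ earlier than $Y$. Then $Y'$ has a neighbor in $U_X\subseteq U_Y$. So $Y'\in\Pi_Y$, and the two parts are adjacent. Thus $Q$ is ordered chordal. It is a minor of $G$, so its cliques have size at most $r-1$, and therefore $|\Pi_X|\le r-2$. Finally, $Q'$ consists of $Q-R$ and isolated nodes. ∎

The graph $H$ keeps all edges inside parts. Hence each component of $H[V_{\ge j}]$ is a union of parts that induce a connected subgraph of $Q'$.

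**Lemma 12 (Few Parts Suffice).** *Let $Z$ be a component of $H[V_{\ge j}]$ with earliest part $X$. Then $Z\subseteq U_X$. For each $v\in Z$ with $J(v)=j$, some $Y\in\Pi_X\cup\{X\}$ satisfies $d_{G[U_Y]}(v,Y)<\Delta$.*

*Proof.* The set $Z$ is connected, contains $X$, and avoids all earlier parts. So $Z\subseteq U_X$.

Ranks strictly increase along increasing paths of $Q'$. By Observation 10, the earliest part of any connected induced subgraph of $Q'$ is therefore its unique part of smallest rank.

By Lemma 7(b), $H$ has a path of length less than $\Delta$ from $v$ to $V_{\le j}$. Stop it at its first node $y$ of rank at most $j$, and let $Y$ be the part containing $y$. All nodes before $y$ lie in $Z$. There are two cases.

- If $y$ has rank $j$, then $Y$ lies in $Z$ and has the smallest rank there. So $Y=X$.
- If $y$ has rank less than $j$, then $Z\cup Y$ is connected in $H$, and $Y$ has the smallest rank in it. So $Y$ is earlier than $X$. As $Y$ has a neighbor in $Z\subseteq U_X$, we get $Y\in\Pi_X$.

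In both cases, the path lies in $Z\cup Y\subseteq U_Y$. ∎

In particular, every function $\varphi_Y$ in Step 5 is defined on the whole level cluster.

**Backbone Size.** Fix a final cluster $K$. For each of the at most $r-1$ parts $Y\in\Pi_X\cup\{X\}$, the values of $\varphi_Y$ on $K$ lie in an interval of length $r\Delta$. Extend this interval by $2\Delta$ on both sides, and split it into $r+4$ intervals of length $\Delta$. The part $Y$ was built from at most $r-2$ paths. For each path and each interval, put one node of the path whose $\varphi_Y$-value lies in the interval into $B(K)$, if there is such a node. Then
$$|B(K)|\le(r-1)(r-2)(r+4)\le2r^3.$$

**Radius.** Let $v\in K$, and take $Y$ from Lemma 12. Every cell of $Y$ has strong diameter at most $\Delta$ and meets one of the paths of $Y$. So $v$ is within distance $2\Delta$ in $G[U_Y]$ of a node $z$ on such a path. Hence $\varphi_Y(z)$ lies in the extended interval. The path is a shortest path from $x_Y$ in $G[U_Y]$, so $\varphi_Y$ measures length along it. Therefore $z$ is within distance $\Delta$ of $B(K)$, and $d_G(v,B(K))\le3\Delta=D$.

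**Cut Probability.** An edge $e$ can only be cut in one of three ways.

- *It is deleted in Step 3.* This requires that $e$ joins two cells, which has probability $O(r)\ell_e/\Delta$. Given Steps 1 and 2, one of its endpoints lies in a part of $R$ with probability at most $2(r-2)/r^2$. The product is $O(\ell_e/\Delta)$.
- *It belongs to $H$ and is cut in Step 4.* By Lemma 8, the largest rank $N$ is at most $\min\{n,r^{2r-4}\}$. So $\log^*N\le\log^*r+O(1)$, and Lemma 7 bounds the probability by $O(2^{\log^*r})\ell_e/\Delta$.
- *It has both endpoints in one level cluster and is cut in Step 5.* Then $e$ is an edge of each relevant graph $G[U_Y]$, so $\varphi_Y$ changes by at most $\ell_e$ along it. The probability is at most $(r-1)\ell_e/(r\Delta)$.

The sum is $O(2^{\log^*r})\ell_e/D$. Since $N\le n$, every step takes polynomial time. This proves Theorem 1. ∎

## C Full Analysis of Theorem 3

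We may assume $1\le D\le\mathrm{poly}(n)$, as otherwise singletons or connected components suffice. Universally $k$-path separable graphs are closed under taking subgraphs [DG10]. We use three known results.

1. An LDD of any prescribed strong diameter and quality $O(\log n)$ can be computed in $\tilde O(1)$ depth, w.h.p. [DGH+24].
2. Let $P$ be a $k$-path separable graph of diameter less than $D'$. A weak $(D',\epsilon)$-separator $S$ of $P$ can be computed in $\tilde O(k/\epsilon)$ depth, w.h.p. The set $S$ lies within distance $\epsilon D'$ of $O(\epsilon^{-1}k\log n)$ paths of length at most $4D'$. Every ball of radius $D'$ in $P-S$ has at most $\frac78|V(P)|$ nodes [DGH+24].
3. Given nonnegative, polynomially bounded integer lengths $\ell$ and a source, one can compute the exact distances from the source for some lengths $\ell\le\ell'\le2\ell$ in $\tilde O(1)$ depth [RHM+23, Theorem 1.2].

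**Cut Probability.** Each round deletes an edge $e$ with probability $O(\log n)\ell_e/D'$. Over all $N$ rounds, this sums to $O(\ell_e/\Delta)$. Lemma 7 adds $O(2^{\log^*n})\ell_e/\Delta$.

**Backbones.** Assume that all separator computations succeed. A piece of round $j+1$ is connected, so it lies in one piece of round $j$ and avoids its separator. Its strong diameter is less than $D'$, so it has at most $7/8$ as many nodes. Hence all nodes are ranked within the $N$ rounds.

Consider a level cluster inside a component $Z$ of $H[V_{\ge j}]$. For each $i\le j$, the set $Z$ lies in one piece $P_i$ of round $i$. Let $v$ be a node of the cluster. Follow a path in $H$ of length less than $\Delta$ from $v$ to its first node $y$ of rank at most $j$, and let $i$ be the rank of $y$. This path stays in $V_{\ge i}$, and hence in $P_i$. So $y$ belongs to the separator of $P_i$.

Thus the cluster is within distance $2\Delta$ of $N\cdot O(k\log^3n)$ paths of length at most $4\Delta\log^2n$. Each path is within distance $\Delta$ of $O(\log^2n)$ of its nodes. This gives $O(k\log^6n)$ backbone nodes at radius $D$.

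**Complexity.** The rounds take $\tilde O(k)$ depth. To obtain $d_j$, add a source to $H$ with edges of length $0$ to $V_{\le j}$ and of length $\lceil\Delta\rceil$ to all other nodes. The distances given by result 3 satisfy the three requirements of Lemma 7. Each node then computes $J(v)$ in time $\mathrm{poly}(N)=\tilde O(1)$. Finally, $N$ connectivity computations identify the level clusters. ∎

## D Full Analysis of Theorem 2

**Proof of Lemma 9.** We show by induction that the success probability is at most $\frac12-2^{-t-1}$. For $t=0$, no function succeeds on $(\{1\},\{2\})$.

Let $t\ge1$, $N=M_{t-1}$, and $b=2^{t+2}$, so that $M_t=b^{N+1}$. Set $I_0=[M_t]$. For $j=1,\dots,N+1$, split $I_{j-1}$ into $b$ equal intervals, and choose $I_j$ uniformly among them. For a multiset $x$ on $[N]$, let $\tilde x$ contain both endpoints of $I_j$ for each $j\in x$, with multiplicity. Draw $(x,x')$ from the distribution for $t-1$, independently of the intervals, and output $(\tilde x,\tilde x')$.

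This pair is interlaced. To see this, fix $y$ and recall that the intervals are nested. If $y<\max I_N$, only left endpoints can be at most $y$, and those that are belong to an initial segment of the indices $1,\dots,N$. Otherwise, all left endpoints are at most $y$, and the right endpoints that are at most $y$ belong to a final segment. In both cases, the counts for $\tilde x$ and $\tilde x'$ differ by at most one.

Now let $f$ be any function. Define $g(x)$ as the largest $j$ with $f(\tilde x)\in I_j$, or as $0$ if there is none. For fixed intervals, $g$ is a fixed function. By induction, it succeeds with probability at most $\frac12-2^{-t}$.

Suppose that $f$ succeeds on $(\tilde x,\tilde x')$. Then $g(x)=g(x')$. Since the minimum and maximum of $\tilde x$ are the endpoints of $I_{\min x}$, we have $g(x)\ge\min x$. Likewise, $g(x')\ge\min x'$. So $g$ succeeds unless $g(x)>\max x$ or $g(x')>\max x'$.

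For fixed $x$, the value $f(\tilde x)$ is determined by $I_1,\dots,I_{\max x}$. It lies in $I_{\max x+1}$ with probability at most $1/b$. The same holds for $x'$. Hence $f$ succeeds with probability at most
$$\frac12-2^{-t}+\frac2b=\frac12-2^{-t-1}.\qquad∎$$

We now analyze the graph of Section 4, where $t=\log^*r-6\ge1$.

**Size and Treewidth.** We have $M_{i-1}\ge i+1$, and so $\log_2M_i\le(M_{i-1}+1)^2\le3M_{i-1}^2$. Put $y_i=16M_i^2$. Then
$$\log_2y_i\le4+6M_{i-1}^2\le y_{i-1}.$$
Since $y_0=64\le\mathrm{tow}(4)$, we get $y_t\le\mathrm{tow}(t+4)$. Using $m\le M$,
$$M^m\le2^{M^2}\le\mathrm{tow}(t+5)<r.$$

For each node $a$ of $T$, form a bag from all graph nodes whose elements lie on the path from the root to $a$. Each bag has at most $M^m\le r-1$ members. Every edge lies in the bag of a leaf. The bags containing a given graph node form the subtree below its deepest element. So this is a tree decomposition of width at most $r-2$. The graph has at most $(8\kappa)^MM^m\le r(8\kappa)^r$ nodes.

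**Distances.** For a tree node $a$ and a graph node $v$, let $n_a(v)$ count the elements of $v$ in the subtree rooted at $a$. Along an edge between $v(z,x)$ and $v(z,x')$, this count changes by at most one. Indeed, if $a$ lies on the path to $z$, this follows from interlacing. Otherwise, both counts are zero.

If $a$ is the element of $v$ closest to the root, then $n_a(v)=m$. Therefore:

$(\ast)$ Every node within distance $D=m-1$ of $v$ has an element in the subtree rooted at $a$.

**Cut Probability.** Fix any partition in which each cluster $K$ has a backbone of at most $\kappa$ nodes at radius $D$. For each backbone node, fix a root-to-leaf path of $T$ containing its elements. Let $T(K)$ be the union of these paths. For a leaf $z$, let $f_z(x)$ be the level of the deepest node of $T(K)$ on the path to $z$, where $K$ is the cluster of $v(z,x)$. This function has three properties.

1. By $(\ast)$, we always have $f_z(x)\ge\min x$.
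2. For fixed $x$ and a uniform leaf $z$, we have $\Pr[f_z(x)>\max x]\le1/8$. Indeed, $K$ is determined by the ancestor of $z$ at level $\max x$, and at most $\kappa$ of its $8\kappa$ children lie in $T(K)$.
3. If $v(z,x)$ and $v(z,x')$ share a cluster, then $f_z(x)=f_z(x')$.

Draw $z$ uniformly, and draw $(x,x')$ independently from Lemma 9. If the two graph nodes share a cluster, then $f_z$ succeeds unless the event in property 2 occurs for $x$ or for $x'$. So they share a cluster with probability at most $\frac12+\frac28=\frac34$. Otherwise, they form a cut edge.

This holds for every admissible partition. Averaging over an $(\alpha,\kappa)$-backbone clustering gives $\alpha/D\ge1/4$. Hence
$$\alpha\ge\frac{m-1}{4}\ge2^{t-3}=2^{\log^*r-9}.\qquad∎$$

## E Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Contract all edges $uv$ with $f(u)=f(v)$, and give every other edge the length $\|f(u)-f(v)\|$. Distances in this graph dominate the Euclidean distances. Apply Theorem 1 with radius $\Delta=D/8$. For each cluster $K$, the set $f(K)$ then lies within distance $\Delta$ of a set $S$ of at most $2r^3$ points.

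We refine $K$ by combining dimension reduction with Lipschitz extension, an idea used in [NR25]. By the Johnson–Lindenstrauss lemma, there is a map $g:S\to\mathbb R^p$ with $p\in O(\log r)$ and
$$\tfrac12\|s-s'\|\le\|g(s)-g(s')\|\le\|s-s'\|\qquad(s,s'\in S).$$
By Kirszbraun's theorem, $g$ extends to a $1$-Lipschitz map on $\mathbb R^d$. Every finite subset of $\mathbb R^p$ has a random partition into sets of diameter at most $\Delta$ that separates $y,y'$ with probability $O(\sqrt p)\|y-y'\|/\Delta$ [CCG+98]. We apply this to $g(f(K))$ and split $K$ accordingly.

Let $u,v$ stay together, and let $s,s'\in S$ be within distance $\Delta$ of $f(u),f(v)$. Then $\|g(s)-g(s')\|\le3\Delta$. So $\|s-s'\|\le6\Delta$, and $\|f(u)-f(v)\|\le8\Delta=D$. The two phases together have quality $O(2^{\log^*r}+\sqrt{\log r})=O(\sqrt{\log r})$. ∎

**Proof of Corollary 5.** We follow the approach of [LOT14], with Theorem 4 as the partitioning step. Let $f_1,\dots,f_{2h}$ be eigenfunctions for $\lambda_1,\dots,\lambda_{2h}$, orthonormal with respect to the weighted degrees, with $f_1$ constant. Put $F=(f_1,\dots,f_{2h})$ and $\bar F=F/\|F\|$. Then
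$$\sum_{uv\in E}w_{uv}\|F(u)-F(v)\|^2\le2h\lambda_{2h},\qquad\sum_vw(v)\langle\xi,F(v)\rangle^2=1\tag{2}$$
for every unit vector $\xi$. Give each node $v$ the *mass* $w(v)\|F(v)\|^2$. The total mass is $2h$.

Apply Theorem 4 to $\bar F$ with $D=1/2$. Within a cluster, $\langle\bar F(u),\bar F(v)\rangle\ge7/8$. By (2) with $\xi=\bar F(u)$, each cluster has mass at most $64/49<4/3$. Greedily merge the clusters of mass below $1/2$. This gives disjoint groups with masses in $[1/2,4/3]$, and leaves less than $1/2$ of the mass unused. So there are at least $\frac34(2h-\frac12)\ge\frac98h$ groups.

For a group $C$, let $g_C=\|F\|^2\,\mathbf 1_C$, and define
$$\mathrm{cost}(C)=\sum_{uv\in E}w_{uv}|g_C(u)-g_C(v)|.$$
Consider an edge $uv$, and write $a=\|F(u)\|$ and $b=\|F(v)\|$. Then
$$\sum_C|g_C(u)-g_C(v)|\le|a^2-b^2|+2\min\{a,b\}^2\cdot\mathbf 1[uv\text{ is cut}].$$
The identity $\|F(u)-F(v)\|^2=(a-b)^2+ab\|\bar F(u)-\bar F(v)\|^2$ shows that both $|a-b|$ and $\min\{a,b\}\|\bar F(u)-\bar F(v)\|$ are at most $\|F(u)-F(v)\|$. So the right-hand side above has expectation
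$$O(\sqrt{\log r})\,(a+b)\,\|F(u)-F(v)\|.$$
Moreover, $\sum_{uv\in E}w_{uv}(a+b)^2\le4h$. By Cauchy–Schwarz and (2), the expected total cost is $O(h\sqrt{\lambda_{2h}\log r})$.

Fix an outcome that meets this bound. As there are at least $\frac98h$ groups, each of the $h$ cheapest has cost $O(\sqrt{\lambda_{2h}\log r})$. For such a group $C$, consider the sets $S_\theta=\{v:g_C(v)>\theta\}\subseteq C$ for $\theta\ge0$. The weight of the edges leaving $S_\theta$ integrates to $\mathrm{cost}(C)$. The value $w(S_\theta)$ integrates to the mass of $C$, which is at least $1/2$. Hence some nonempty $S_\theta$ has conductance at most $2\,\mathrm{cost}(C)$. Taking one such set from each of the $h$ groups proves the corollary. ∎
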